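# Weighted Matching via Unweighted Matching: A Short Proof by Potential

Claude

*Autonomous unpublished manuscript*

**Abstract.** Crouch and Stubbs reduced maximum-weight matching to $O(\frac1\epsilon\log n)$ nonadaptive instances of maximum-cardinality matching, losing a factor $2(1+\epsilon)$, for $0<\epsilon\le1$. We give a short proof of their theorem, for the same algorithm. We put a price on every edge returned by the unweighted solver and follow the total price through one step of the greedy merge. This replaces both lemmas of the original analysis, and the argument adapts to $p$-systems. For weights in a polynomially bounded range, it also shows that the worst-case loss is exactly $2+\epsilon$, and that $O(\frac1{\sqrt\epsilon}\log n)$ instances suffice for a loss of $2(1+\epsilon)$ in expectation.

**Keywords and phrases** Weighted Matching, Streaming Reductions, Potential Functions, Independence Systems

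## 1 Introduction

In many models of computation on large graphs, matchings of large cardinality are easier to find than matchings of large weight. Crouch and Stubbs [3] gave a general way to pass from one to the other. For each power of $1+\epsilon$, their algorithm finds an unweighted matching among the edges at least that heavy. It then merges the answers greedily. This improved the semi-streaming ratio of Epstein et al. [4] from $4.911+\epsilon$ to $4+\epsilon$, and Stubbs and Vassilevska Williams [11] carried the reduction over to dynamic graphs. Later work reached $2+\epsilon$ in streams by a direct algorithm [10], and found nearly lossless, more elaborate reductions for bipartite graphs [1, 2].

The analysis in [3] has two stages. The first compares the output $T$ with an optimum $\mathrm{Opt}$ in every weight class $E_i$. For an $\alpha$-approximate solver, it shows that

$$|\mathrm{Opt}\cap E_i|\le 2\alpha\,|T\cap E_i|\quad\text{for all } i. \tag{1}$$

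The second turns these counts into weights. It inductively builds a map from $\mathrm{Opt}$ to $T$ with load at most $2\alpha$, splitting edges fractionally when $2\alpha$ is not an integer. The closest later analyses that we know also have two stages. Feldman and Haba [5], for $k$-extendible systems, prove a class-by-class inequality and then build a map. Grigorescu, Monemizadeh and Zhou [6], for estimating the optimum weight, prove a class-by-class inequality and then compare partial sums.

We analyze the algorithm through a single number, a weighted count of the stored edges that are still available to the merge. It starts at $w(\mathrm{Opt})/\alpha$ or more, falls by at most $2(1+\epsilon)w(e)$ when an edge $e$ is output, and ends at zero. The proof does not use (1), constructs no map, and treats all real $\alpha\ge1$ alike.

The theorem and the algorithm are those of [3], and our ingredients are familiar. Writing a weight as a sum of threshold increments is part of the classical analysis of the greedy algorithm [8, 9]. Making an output edge pay for the stored edges it blocks is a standard device for disjoint weight classes [4, 7]. There a stored edge is valued at the full weight of its class, and the payments form a geometric series. Our observation is that for nested classes a stored edge can be valued at only the *increment* of its class, so that the payments telescope.

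The shortest alternative we know proves (1) and then sums by parts, as in [6, 9]. That already avoids the map, and it rests on the same elementary facts as our proof. Our further saving is to dispense with (1) and with any decomposition of the output into classes. Remark 4 shows that (1) is not implicit in the argument.

We state the results in §2 and prove the main theorem in §3. Two refinements follow in §4, a tight example in §5, and a closing question in §6.

## 2 Definitions and Results

Graphs are simple, have $n\ge2$ vertices, and carry nonnegative edge weights $w$. We write $w(X)=\sum_{e\in X}w(e)$. For $\alpha\ge1$, a solution is *$\alpha$-approximate* if its value is at least $1/\alpha$ times the optimum.

### 2.1 Streaming Reductions

We use the model of [3]. A Turing reduction is *nonadaptive* if no query depends on the answer to another. It is *$\beta$-approximate* if, for every $\alpha\ge1$, it turns any $\alpha$-approximate answers into an $\alpha\beta$-approximate solution. As in [3], our queries are formed by comparing weights with thresholds, and our output is a greedy merge of the answers.

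### 2.2 Main Result

▶ **Theorem 1** (Crouch and Stubbs [3])**.** *For $0<\epsilon\le1$, maximum-weight matching has a $2(1+\epsilon)$-approximate nonadaptive Turing reduction to $O(\frac1\epsilon\log n)$ instances of maximum-cardinality matching.*

A maximal matching is 2-approximate for cardinality, so we may take $\alpha=2$:

▶ **Corollary 2** ([3])**.** *For $0<\epsilon\le1$, a $4(1+\epsilon)$-approximate maximum-weight matching can be assembled from maximal matchings of $O(\frac1\epsilon\log n)$ threshold subgraphs.*

### 2.3 Independence Systems

An *independence system* is a nonempty family of subsets of a finite set $S$ that is closed under taking subsets. Its members are called independent. It is a *$p$-system* if $|X|\le p|Y|$ whenever $X$ and $Y$ are maximal independent subsets of the same set $A\subseteq S$.

▶ **Theorem 3** ([3])**.** *For $0<\epsilon\le1$, in a $p$-system on $n\ge2$ elements with nonnegative weights, maximum-weight independent set has a $p(1+\epsilon)$-approximate nonadaptive Turing reduction to $O(\frac1\epsilon\log n)$ instances of maximum-cardinality independent set.*

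## 3 Algorithm

Like [3], we first suppose that the weights have polynomially bounded range, so that after scaling they lie in $[1,W]$ with $W=n^{O(1)}$. We remove this assumption in §3.1.

Put $r=1+\epsilon$ and $L=\lfloor\log_r W\rfloor=O(\frac1\epsilon\log n)$. For $i=0,\dots,L$, ask the solver for an $\alpha$-approximate maximum-cardinality matching $C_i$ of

$$E_i=\{e : w(e)\ge r^i\}.$$

Start with $T=\emptyset$, and repeat the following step until every $C_i$ is empty.

> Let $k$ be the largest index with $C_k\neq\emptyset$. Add any edge $e\in C_k$ to $T$. Delete from every $C_i$ all edges that share an endpoint with $e$, including $e$ itself.

The output $T$ is a matching. This is the greedy merge of [3], except that blocked edges are deleted at once instead of being skipped later.

**Proof of Theorem 1.** Define positive prices $c_0,\dots,c_L$ by $c_0+\dots+c_k=r^{k+1}$ for each $k$, and let

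$$\Phi=\sum_i c_i\,|C_i|.$$

An edge with weight in $[r^k,r^{k+1})$ belongs to $E_0,\dots,E_k$, whose prices add up to more than its weight. Since $\mathrm{Opt}\cap E_i$ is a matching in $E_i$, the initial value $\Phi_0$ of $\Phi$ satisfies

$$w(\mathrm{Opt})\le\sum_i c_i\,|\mathrm{Opt}\cap E_i|\le\alpha\,\Phi_0. \tag{2}$$

A step that outputs $e\in C_k$ deletes at most two edges from each of the matchings $C_0,\dots,C_k$, and the others are already empty. So it lowers $\Phi$ by at most

$$2(c_0+\dots+c_k)=2r^{k+1}\le 2r\,w(e). \tag{3}$$

At the end $\Phi=0$. Hence $\Phi_0\le 2r\,w(T)$, and $w(\mathrm{Opt})\le2\alpha(1+\epsilon)\,w(T)$. ◀

▶ **Remark 4.** The proof applies to any rule that selects a remaining edge $e$ and lowers $\Phi$ by at most $2r\,w(e)$. Such a rule can violate (1). Take two adjacent edges with $w(e)=r\le2$ and $w(f)=1$, and answers $C_1=\{e\}$ and $C_0=\{f\}$. Selecting $f$ lowers $\Phi$ by $r^2\le2r\,w(f)$, so the proof certifies the output $T=\{f\}$. Yet $|T\cap E_1|=0$ and $|\mathrm{Opt}\cap E_1|=1$.

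### 3.1 Unbounded Weights

Arbitrary nonnegative weights are handled by discarding very light edges, as indicated in [3, footnote 2]. We give the details for completeness.

Let $W>0$ be the largest weight, and now take $r=1+\epsilon/2$. Let $j$ be the largest integer with $r^j\le\epsilon W/(2n)$. Run the algorithm on the edges of weight at least $r^j$. In units of $r^j$, their weights lie in $[1,2rn/\epsilon]$.

The highest nonempty class has a nonempty answer, so the first edge output weighs at least $W/r\ge W/2$. The discarded edges of $\mathrm{Opt}$ therefore weigh at most $nr^j\le\epsilon W/2\le\epsilon\,w(T)$ in total. Hence

$$w(\mathrm{Opt})\le 2\alpha(1+\epsilon/2)\,w(T)+\epsilon\,w(T)\le2\alpha(1+\epsilon)\,w(T). \tag{4}$$

There are $O(\frac1\epsilon\log\frac n\epsilon)$ classes, which is $O(\frac1\epsilon\log n)$ if $\epsilon\ge n^{-2}$. If $\epsilon<n^{-2}$, the graph has fewer than $1/\epsilon$ edges. We can then store it and query each distinct nonempty class once. The classes are nested, so this takes fewer than $1/\epsilon$ queries.

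In a stream, $W$ need not be known beforehand. Compute $j$ from the largest weight seen so far. Start the instance for a threshold $r^i$ with $i\ge j$ when its first edge arrives, and abandon it if $j$ rises above $i$. Since $j$ never decreases, every surviving instance has seen its entire class. The bound on the number of classes also bounds the number of live instances at each moment.

### 3.2 Extension to $p$-Systems

Here the merge scans $C_L,\dots,C_0$ in that order and adds each element that keeps $T$ independent. In a general $p$-system one cannot identify $p$ members of $C_i$ that a new element displaces. We therefore leave the answers intact and subtract $p$ from their counts.

**Proof of Theorem 3.** First let the weights lie in $[1,W]$, and take $r$, $E_i$ and $c_i$ as in the proof of Theorem 1. Put

$$\Phi=\sum_i c_i\max\{0,\ |C_i|-p|T|\}.$$

Initially $T=\emptyset$, so (2) holds as before. Once $C_i$ has been scanned, $T$ is a maximal independent subset of $T\cup C_i$. The set $C_i$ extends to another such subset, so $|C_i|\le p|T|$, and the $i$th term is zero from then on.

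Adding an element $e$ during the scan of $C_k$ thus lowers $\Phi$ by at most $p(c_0+\dots+c_k)\le pr\,w(e)$, and at the end $\Phi=0$. This gives $w(\mathrm{Opt})\le p\alpha r\,w(T)$.

For arbitrary weights, discard the elements that belong to no independent set and apply §3.1, with $p\alpha$ in place of $2\alpha$ in (4). ◀

## 4 Extensions

Since the algorithm is unchanged, the applications in [3] to streams, sliding windows and MapReduce follow as they do there. We record two refinements of the analysis. Neither is needed for Theorem 1.

The first uses the fact that an output edge removes only itself from its own matching. Feldman and Haba [5, Lemma 4.5] make the corresponding saving for greedy solvers.

▶ **Corollary 5.** *For weights in $[1,W]$ and any $r=1+\epsilon>1$, the matching algorithm of §3 satisfies $\Phi_0\le(1+r)\,w(T)$. It is therefore a $(2+\epsilon)$-approximate reduction.*

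**Proof.** A step that outputs $e\in C_k$ deletes exactly one edge from $C_k$. So (3) improves to

$$2(c_0+\dots+c_{k-1})+c_k\le r^k+r^{k+1}\le(1+r)\,w(e).$$

Sum over the steps and apply (2). ◀

With this constant, the randomly shifted thresholds used by Epstein et al. [4] cancel the first-order rounding loss. The thresholds can then be placed farther apart.

▶ **Corollary 6.** *Let $0<\epsilon\le1$ and let the weights lie in $[1,W]$. There is a randomized nonadaptive reduction with at most $2+\frac{\ln W}{2\sqrt\epsilon}$ queries which, given any $\alpha$-approximate answers, outputs a matching $T$ with $w(\mathrm{Opt})\le2\alpha(1+\epsilon)\,\mathbb E[w(T)]$.*

**Proof.** Put $x=\sqrt\epsilon$ and $r=\exp(2x)$. Draw $\theta$ uniformly from $[0,1)$, and run the algorithm of §3 with ratio $r$ on the weights $r^\theta w\in[1,rW]$. This makes at most $2+\log_rW$ queries.

Fix $\mathrm{Opt}$ independently of $\theta$, and let $u_e$ be the fractional part of $\theta+\log_r w(e)$. The classes containing $e$ have total price $r^\theta w(e)\,r^{1-u_e}$. The second inequality of (2) and Corollary 5 give, after division by $r^\theta$,

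$$\sum_{e\in\mathrm{Opt}}w(e)\,r^{1-u_e}\le\alpha(1+r)\,w(T).$$

Each $u_e$ is uniform on $[0,1)$, so $\mathbb E[r^{1-u_e}]=(r-1)/\ln r$. Taking expectations, the factor lost in addition to $\alpha$ is at most

$$\frac{(r+1)\ln r}{r-1}=\frac{2x\cosh x}{\sinh x}\le2\cosh x\le2(1+x^2)=2(1+\epsilon),$$

where the last inequality uses $x\le1$. ◀

## 5 Lower Bound for the Greedy Merge

The constant in Corollary 5 cannot be improved for this algorithm, even with an exact solver. Let $r=1+\epsilon$ and $0<\delta<\epsilon$. On vertices $a,b,c,d$, take five edges with

$$w(ab)=r^2-\delta,\qquad w(bc)=r,\qquad w(cd)=r-\delta,\qquad w(ac)=w(bd)=1.$$

The only nonempty classes are $E_1=\{ab,bc\}$ and $E_0$, which contains all five edges. The answers $C_1=\{bc\}$ and $C_0=\{ac,bd\}$ both have maximum cardinality. The merge outputs only $bc$, of weight $r$, while the matching $\{ab,cd\}$ weighs $r^2+r-2\delta$. As $\delta\to0$, the ratio tends to $r+1=2+\epsilon$.

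## 6 Conclusion

The Crouch–Stubbs guarantee follows from two estimates on one potential. The solver and the optimum appear only in its initial value, and the merge appears only in its decrease. Corollary 6 leaves a natural question: for polynomially bounded weights, can a deterministic reduction achieve a loss of $2(1+\epsilon)$ with $O(\frac1{\sqrt\epsilon}\log n)$ threshold queries?
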